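# How Many Comparisons Make an Ordinal Embedding Unique?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleindessner and von Luxburg proved that $n$ points becoming dense in a ball of $\mathbb R^d$ are asymptotically determined, up to similarity, by all comparisons between their distances. They asked how much of this information is needed. We study this question for $d\ge2$, for embeddings into the same $\mathbb R^d$, and for strict comparisons that may be selected with knowledge of the points. Their conclusion can be obtained from $m_n$ comparisons if and only if $m_n-n\to\infty$. The main part is the lower bound: $n+O(1)$ comparisons never suffice. We also show that the required excess over $n$ grows extremely slowly. If the points are $\delta^{C}$-dense, where $C=C(d)$, then $n+O(\log^*(1/\delta))$ comparisons determine them to precision $\delta$.

**Keywords:** ordinal embedding, non-metric multidimensional scaling, certificates, sums of square roots

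## 1. Introduction

In ordinal embedding, points $x_1,\dots,x_n\in\mathbb R^d$ are to be recovered from comparisons $\|x_i-x_j\|<\|x_k-x_l\|$. Kleindessner and von Luxburg (2014) showed that if the points become dense in a ball, then every configuration in $\mathbb R^d$ satisfying all comparisons is close to a similar copy of them. Their paper ends by asking for the least amount of ordinal information that reconstructs a given point set to a given precision.

Later work has addressed error rates (Arias-Castro, 2017; Ellenberg and Jain, 2019) and random noisy comparisons (Jain et al., 2016). For adaptive queries, Jamieson and Nowak (2011) had shown that order $n\log n$ are needed to learn all comparisons exactly. The closest result to ours is that of Arias-Castro (2017), whose landmark design is consistent with $a_nn$ queries for any $a_n\to\infty$.

We count the comparisons that certify a given configuration. Thus our lower bound applies to every selection rule, while our upper bound is an existence statement and not a query algorithm. The landmark idea gives a baseline. Use all comparisons among a net of landmarks, and attach each other point to a nearby landmark by one comparison. By the rate of Arias-Castro (2017), this gives precision $\delta$ with $n+\operatorname{poly}(1/\delta)$ comparisons. In the other direction, connectivity shows that $n-1$ are needed.

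For $d\ge2$ we prove that a bounded excess over $n$ never gives uniqueness. This identifies exactly the budgets $m_n$ for which the uniqueness theorem survives. We then reduce the excess from $\operatorname{poly}(1/\delta)$ to $O(\log^*(1/\delta))$ for sufficiently dense sets. So the obstruction behind the lower bound can be tower-exponentially small in the excess.

## 2. Setup, definitions and notation

Throughout, $d\ge2$ and $K$ is the closed unit ball of $\mathbb R^d$. A set is *$\delta$-dense* in $K$ if every point of $K$ is within $\delta$ of it. A *pair* is a set $e=\{u,v\}$ of two distinct points, and $|e|_\varphi=\|\varphi(u)-\varphi(v)\|$ is its length under a map $\varphi$. The number of applications of $\log_2$ that bring $x$ to at most $1$ is $\log^*x$.

**Definition 1 (Comparisons and their error)** *Let $X\subset\mathbb R^d$ be finite. A* comparison *$e\prec f$ consists of two pairs of $X$ with $e$ strictly shorter than $f$. A* solution *of a set $\mathcal C$ of comparisons is a map $\varphi:X\to\mathbb R^d$ with $|e|_\varphi<|f|_\varphi$ for all $e\prec f$ in $\mathcal C$. We set*
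$$\operatorname{err}(\mathcal C)=\sup_\varphi\ \inf_S\ \max_{x\in X}\|S(\varphi(x))-x\|,$$
*where $\varphi$ ranges over solutions and $S$ over similarity transformations.*

Solutions form an open set, so requiring them to be injective changes nothing.

Kleindessner and von Luxburg measure the error in the image. They require $\|\varphi_n-S_n\|_\infty\to0$, for suitable similarities $S_n$, whenever the solutions $\varphi_n$ are uniformly bounded. For dense sequences this is equivalent to $\operatorname{err}\to0$. Indeed, if $S\circ\varphi$ is within $\delta$ of the identity and $\operatorname{diam}X\ge1$, then $S^{-1}$ has scale factor at most $\operatorname{diam}\varphi(X)/(1-2\delta)$. Conversely, if $\operatorname{diam}\varphi(X)=1$ and $\|\varphi-S\|_\infty\le\delta$, then $S$ has scale factor at least $(1-2\delta)/2$.

Part 1 of their Theorem 4 therefore says: *for a dense sequence in a closed ball, the error of the set of all comparisons among the first $n$ points tends to zero.*

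## 3. Main results

The two theorems below are proved in Sections 4 and 5. Three auxiliary lemmas are proved in Appendix A.

**Theorem 2 (Bounded excess is never enough)** *For every $d\ge2$ and $k\in\mathbb N$ there is $\delta>0$ with the following property. If $X\subset K$ is finite and $\delta$-dense, then every set $\mathcal C$ of at most $|X|+k$ comparisons has $\operatorname{err}(\mathcal C)>\delta$.*

**Theorem 3 (Excess $O(\log^*)$ is enough)** *For every $d\ge2$ there is $C$ with the following property. If $0<\delta\le1/2$ and $X\subset K$ is finite and $\delta^C$-dense, then some set $\mathcal C$ of at most $|X|+C\log^*(1/\delta)$ comparisons has $\operatorname{err}(\mathcal C)\le\delta$.*

For example, $n$ independent uniform points of $K$ are $n^{-1/(2d)}$-dense with probability tending to one. Some $n+O(\log^*n)$ comparisons then determine them to precision $n^{-c}$, with $c=c(d)>0$.

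**Corollary 4 (The threshold for uniqueness)** *Let $d\ge2$, let $(x_n)$ be a dense sequence of distinct points of $K$, and let $m_n\in\mathbb N$. There are sets $\mathcal C_n$ of at most $m_n$ comparisons on $\{x_1,\dots,x_n\}$ with $\operatorname{err}(\mathcal C_n)\to0$ if and only if $m_n-n\to\infty$.*

**Proof** Choose $\mathcal C_n$ of least error among the sets of size at most $m_n$. If $m_n-n\to\infty$, Theorem 3 shows that its error is eventually at most any given $\delta$. If $m_n\le n+k$ infinitely often, Theorem 2 bounds the error away from zero along a subsequence. ■

## 4. Proof of Theorem 2 (the lower bound)

Let $H$ be the multigraph on $X$ with one edge $e$ for each comparison $e\prec f$ in $\mathcal C$. We call $t(e)=f$ the *target* of this edge. The theorem follows from a statement that does not involve density.

**Proposition 5 (Bounded excess cannot force a large ratio)** *For $d\ge2$ and $k\in\mathbb N$ there is $R$ with the following property. Let $X\subset\mathbb R^d$ be finite, $|\mathcal C|\le|X|+k$, and $H$ connected. Then for any two pairs $P,Q$, some solution satisfies $0<|P|_\varphi\le R|Q|_\varphi$.*

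**Proof of Theorem 2** Let $\delta=\min\{1/100,1/(20R)\}$ and suppose $\operatorname{err}(\mathcal C)\le\delta$. Every solution can then be rescaled so that all its distances are within $4\delta$ of the true ones. The set $X$ contains a pair $P$ of length at least $1$ and a pair $Q$ of length at most $5\delta$. Since $(1-4\delta)/(9\delta)>R$, Proposition 5 shows that $H$ is disconnected.

Translating one component by a very long vector gives a solution. Among three points of $X$ at mutual distance at least $1/2$, two are both moved or both unmoved. Their distance is negligible compared with the diameter of this solution, a contradiction. ■

To prove Proposition 5, we solve a bounded part of the system separately and extend that solution. An edge of a given length demands a longer target, and we pass this demand to one edge that controls the target. A random walk with killing shows that the demands decay as they are passed on.

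### Step 1: The core

Suppose the proposition fails, and take a counterexample for each $R=\nu\in\mathbb N$. Fix a non-principal ultrafilter on $\mathbb N$. Limits are taken along it, and statements are meant for almost all $\nu$ in its sense. A vertex, edge or pair now means a sequence of such objects, up to agreement for almost all $\nu$. Thus every nonnegative quantity is bounded or tends to infinity, and a family of bounded size is a finite set of sequences. We will construct solutions for which $|P|_\varphi/|Q|_\varphi$ is positive and bounded.

Fix a spanning tree of $H$. Given boundedly many marked vertices, take the smallest subtree containing them and mark its branch vertices too. The marked vertices cut this subtree into boundedly many paths. Each is *short* (it has boundedly many edges) or *long*.

Apply this decomposition to the vertices of $P$, of $Q$, and of the at most $k+1$ non-tree edges. Let $U$ consist of the marked vertices and the vertices of the short paths. The finitely many edges with both ends in $U$ are the *core edges*.

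Form $H/U$ by deleting the core edges and identifying the vertices of $U$. Its cycles are the long paths. Hence a pair is joined in $H/U$ by at most one path of bounded length, which we call its *route*. The difference vector of the pair is the signed sum of the edge vectors on its route, plus possibly the difference of two vertices of $U$.

### Step 2: Low and high edges

Call $e$ a *copy edge* if $t(e)$ is the pair of ends of a non-core edge $e^+$. True lengths increase along the *chain* $e,e^+,e^{++},\dots$, so the chain ends at a non-copy edge. Let $T(e)$ be the target of that last edge.

Write $e\Rightarrow g$ if $T(e)$ has a route containing $g$. Each edge has finitely many successors. Call $e$ *low* if only finitely many edges are reachable from it, and $T(g)$ has a route for $g=e$ and for every reachable $g$. Otherwise $e$ is *high*. Two facts are immediate:

- All edges of a chain have the same status.
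- If $e$ is high and $T(e)$ has a route, then that route contains a high edge.

Let $L$ be the finite set of non-core edges reachable from low core edges. All its edges are low. The core edges and the edges of $L$ are *prescribed*, and all other edges are *free*. The *prescribed variables* are the positions of the vertices of $U$ and the vectors of the edges of $L$. A *prescribed form* is a nonzero combination of these variables with coefficients $0,\pm1$.

The strict inequalities that hold in $X$ between the norms of these finitely many forms are the same for almost all $\nu$. Take the values of the variables at one such $\nu$, perturb them so that no form vanishes, and multiply them by a large constant. For a prescribed edge $e$, let $\ell(e)$ be its resulting length plus $2$. Put $p=3/2$. As long as each variable stays in the unit ball around its chosen value, all prescribed edges $e$ and prescribed forms $f$ satisfy
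$$|e|\le\ell(e),\qquad \|f\|>1,\qquad \|f\|^p>\ell(e)^p+1\ \text{ if $f$ is longer than $e$ in $X$}.\tag{1}$$
On these balls $|P|/|Q|$ is positive and bounded. It remains to extend some choice of the prescribed variables to a solution.

### Step 3: Junctions and stretches

Let $h$ be the number of high core edges, and let $W=\sum\ell(e)^p$ over these edges. With $c\le1/6$ from Lemma A, choose $0<\theta\le c^2/4$ and then $N>h+1$ such that
$$W\left(\theta^{1/2}/c+(1-c\theta)^{N-h-1}\right)\le1/2.\tag{2}$$

Let $F_0$ be the finite set of non-core edges reachable from core edges in at most $N$ steps. Mark $U$, the ends of the edges of $F_0\cup L$, and the vertices of $T(e)$ for all core edges and all $e\in F_0$. Decompose as in Step 1, and call the resulting subtree the *skeleton*.

On each long path, mark two further vertices that cut it into three long parts. Removing the first two and the last two edges of a part leaves a *stretch*. We orient each stretch and call its edges *links*. The removed edges are *separators*, and they are free.

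Let $F$ be the finite set of skeleton edges that are neither links nor core edges. It contains $F_0\cup L$. Order $F$ with low edges before high edges. The components formed by $F$ and the vertex $U$ in $H/U$ are trees, called *junctions*.

The stretches are vertex-disjoint and contain no marked vertex. Each joins two different junctions, and no two stretches join the same two junctions. So a junction together with its adjacent stretches is a tree in $H/U$, its *star*.

### Step 4: Pivots

Order the vertices outside the skeleton after those in it, with each one after its parent on the tree path to the skeleton. We classify the pairs, and give some of them a free edge as *pivot*.

(a) If a vertex of the pair lies outside the skeleton, the pivot is the edge from the later vertex to its parent.

(b) If both vertices lie on one stretch, the pivot is the first link between them.

(c) Otherwise, suppose both lie in a star, which is then unique. The pivot is the last free edge of $F$, in the order of $F$, on their path in that star. If there is none, the path contains no link either, and the difference vector is a prescribed form.

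(d) All remaining pairs are *far*.

If a pair has a pivot and is not the pair of ends of that pivot, its *remainder* is its difference vector with the pivot's contribution removed. In cases (a) and (b) the remainder is again a pair.

In case (c) there are three possibilities. The remainder may contain another free edge of $F$, and then the last one is its pivot. Otherwise it is a prescribed form or a pair of type (b). This uses the two separators: a path containing a link and only one free edge of $F$ must end between them.

### Step 5: Radii

Let $\pi(e)$ be the pivot of $t(e)$, when it exists. For each free edge $e$, consider the free non-copy edges $g$ with $\pi(g)=e$. If there are any, select one and call it *splitting*. Give first preference to an edge on a cycle of $\pi$. Give second preference to one of the first $N$ non-copy edges on the $\pi$-orbit of a high core edge. Every cycle of $\pi$ contains a non-copy edge, and hence a splitting edge.

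Give each free edge a positive initial mass $w(e)$:

- $1/(8|F|)$ if $e\in F$;
- $j^{-9/8}$ if $e$ is a link in a stretch with $j$ links;
- $1/(8|X|)$ otherwise.

These masses total at most $1/2$. Each high core edge receives initial mass $\ell(e)^p$.

The mass now performs a random walk. From a non-splitting edge it moves to the pivot of the target. From a splitting edge it does so with probability $(1-c\theta)^p$, makes a *side move* to the pivot of the remainder with probability $\theta^p$, and is otherwise killed. Mass sent to a prescribed form or a far pair is *absorbed* there. Let $\mu(e)$ be the expected number of visits to $e$, weighted by initial mass.

For a free edge $e$, let $\ell(e)$ be the largest $\ell(g)$ over low prescribed edges $g$ whose chain contains $e$, or $0$ if there is none. Define
$$\rho(e)^p=\ell(e)^p+\mu(e)\quad(e\text{ free}),\qquad \rho(e)=\ell(e)\quad(e\text{ prescribed}).$$

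A *demand* $(f,r)$ asks that $f$ have length greater than $r$. Each edge $e$ makes the demand $(t(e),\rho(e))$, which we call a *split demand* if $e$ is splitting. A splitting edge also demands length greater than $\theta\rho(e)$ of the remainder of its target. Among the demands of copy edges with a common target, we keep only the largest. Any configuration that meets all demands and has $|e|\le\rho(e)$ for all edges is a solution.

**Lemma 6 (The radii cover the demands)** *The radii are bounded by a constant $B$. Demands on prescribed forms are met under (1), and demands on far pairs satisfy $\sum r^p\le W+1$. For every free edge $e$,*
$$\rho(e)^p\ge w(e)+\sum\tilde r^{\,p},\tag{3}$$
*where the sum is over demands with pivot $e$. Here $\tilde r=(1-c\theta)r$ for the split demand, if there is one, and $\tilde r=r$ for the others.*

**Proof** The killing probability at a splitting edge is at least $c\theta-\theta^p\ge c\theta/2$. Every closed walk passes through a splitting edge. Hence $\mu(e)\le2(W+1)/(c\theta)$, and the radii are bounded.

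A free non-copy edge $g$ with $\ell(g)>0$ ends the chain of a low prescribed edge, so its target is a prescribed form. The same holds for the target of a low prescribed non-copy edge. Thus, for every other demand made by a non-copy edge, $\tilde r^{\,p}$ is exactly the mass sent along it. The copy demand with pivot $e$ has $r^p$ at most $\ell(e)^p$ plus the mass arriving from copy edges. This proves (3) and the bound for far pairs.

By (1), it remains to show that the mass absorbed at prescribed forms is at most $1$. Free edges contribute at most $1/2$.

Consider the $\pi$-orbit of a high core edge $g_0$. It first follows the chain of $g_0$, which avoids $L$. If $T(g_0)$ has no route, its marked vertices lie in different junctions, so it is far. Otherwise its route lies in $F_0$ and contains a high edge. Its pivot $g_1$ is then high, and we repeat the argument. The orbit therefore passes $N$ non-copy edges, counted with multiplicity, before it can reach a prescribed form.

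At most $h+1$ of these $N$ edges are not splitting. By our preferences, an exception must be the core edge itself, the edge by which the orbit enters a cycle, or the edge by which it joins one of the other $h-1$ orbits. So the walk survives these steps without a side move with probability at most $(1-c\theta)^{N-h-1}$. It ever makes a side move with probability at most $\theta^p/(c\theta)$. By (2), high core edges also contribute at most $1/2$. ■

### Step 6: Drawing the configuration

**Lemma 7 (The demands can be met)** *There is a configuration with the prescribed variables in their unit balls, with $|e|\le\rho(e)$ for all edges, and meeting all demands.*

**Proof** *Junctions.* Below we choose a sequence $\omega\to\infty$ and distinct points $q_J$ in a fixed plane through the origin, one for each junction $J$. The junction containing $U$ has $q_J=0$.

Let the parameter $z$ consist of the prescribed variables, a vector $z_e$ of norm at most $B$ for each free $e\in F$, and an offset in the unit ball for each other junction $J$. Place one vertex of $J$ at $\omega q_J$ plus this offset. The parameter ranges over a fixed bounded set. It determines the positions of all junction vertices through a volume-preserving affine bijection.

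*Stretches.* Give each link length exactly $\rho(e)$. A stretch with $j$ links has total length $\Lambda\ge j\cdot j^{-3/4}\to\infty$. We will take $\omega=o(\Lambda)$ for every stretch.

Add a closing side joining the two ends of the stretch. Each side is shorter than the sum of the others, so there is a convex polygon with these sides in this order that is inscribed in a circle, unique up to congruence. The radius is asymptotic to $\Lambda/(2\pi)$, and all central angles tend to zero. For a stretch from $J$ to $J'$, draw the polygon in the half-plane spanned by its closing side and the vector $q_{J'}-q_J$ rotated by $90^\circ$ in the fixed plane. This rule commutes with translating both ends.

This meets every demand whose pivot is a link. Indeed, a chord is at least as long as the smaller of the closing side and any chord of a sub-arc, and the closing side tends to infinity. For an ordinary demand $r$, the first link is longer than $r$ by (3). For a split demand, (3) gives $\rho_1>(1-c\theta)r$ and $\rho_2>\theta r$ for the first two links. Their chord has length at least $\rho_1+\rho_2/2>r$.

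*Small demands.* Call a demand *critical* if it is on a far pair or has its pivot in $F$. By Lemma 6, $\sum r^p$ over critical demands is bounded. Given $\eta\in(0,1]$, *list* the critical demands with $r\ge\eta$. Also list all critical demands made by splitting edges $g$ with $\pi(g)\in F$. The list is finite.

An unlisted critical demand concerns two skeleton vertices that are not on a common stretch. We can translate one of them while fixing the other, by moving either a single junction vertex or both ends of a stretch. By Fubini's theorem, the parameters violating this demand have volume $O(r^d)$. Since $d\ge2$, the parameters violating some unlisted critical demand have volume $O(\eta^{1/2})$, uniformly in $\omega$ and the $q_J$.

Let $v_d$ be the volume of the unit ball. Let $v>0$ be the product of one factor $v_d$ for each prescribed variable and each offset, and one factor $v_dw(e)^{d/p}$ for each free $e\in F$. Fix $\eta$ so that the volume just estimated is less than $v/2$.

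*Listed demands.* Consider the finitely many vertices of the pairs underlying these demands. Call such a vertex *close to $J$* if it lies in $J$, or on a stretch at bounded arc length from an end in $J$. If it is close to no junction, call it *remote*. Let $\omega\to\infty$ so slowly that it is negligible against every $\Lambda$ and against the arc lengths from remote vertices to the ends of their stretches.

The following limits are uniform in $z$.

- A vertex close to $J$ is at $\omega q_J+O(1)$. If it lies on a stretch, its displacement from the nearby end converges to a vector independent of $z$.
- A remote vertex has norm much larger than $\omega$. If its stretch runs from $J$ to $J'$, its direction converges to that of $q_{J'}-q_J$, rotated in the fixed plane by an angle that depends only on its limiting relative position along the stretch.

Different stretches join different pairs of junctions. A generic choice of the $q_J$ therefore gives different limiting directions to remote vertices on different stretches.

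Consequently, each pair under consideration has length tending to infinity unless both its vertices are close to one junction. If its length tends to infinity, so does that of its remainder, and their demands are met. Each remaining listed demand has a pivot $e\in F$, and its vector converges to $\pm z_e+b$. Here $b$ is an affine function of the prescribed variables and the earlier free edges of $F$.

Choose the prescribed variables and offsets arbitrarily. Then choose the $z_e$ in order, applying Lemma A to the limiting vectors and radii. For a split demand $r$, use $s=\theta r$. The hypothesis $\|b\|\ge s$ holds because the remainder is a prescribed form, or lies on one stretch, or is listed with an earlier pivot. By (3), the admissible $z_e$ have volume at least $v_dw(e)^{d/p}$.

The limiting strict inequalities thus hold on an open set of parameters of volume at least $v$. On a compact subset of volume at least $v/2$, the listed demands and the bounds $\|z_e\|<\rho(e)$ hold for almost all $\nu$. Some parameter in this subset also meets the unlisted critical demands. All demands within the skeleton are now met.

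*Remaining vertices.* Place them in order, choosing the edge to the parent by Lemma A and (3). The remainder of a split demand is a pair of earlier vertices, so its own demand has already been met. ■

Lemma 7 gives solutions with $|P|/|Q|$ positive and bounded. This contradicts the choice of the counterexamples and proves Proposition 5. ■

## 5. Proof of Theorem 3 (the construction)

We rescale $K$ to have radius $3/4$. Constants depend only on $d$, and we may assume that $\delta$ is small. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

A *design* is a finite set of abstract points with comparisons and with an *ideal position* for each point. Ideal positions may coincide, and they need satisfy the comparisons only weakly. Our design has points $a,b$ with ideal positions $\mp\mathbf e_1/2$, and solutions are always scaled so that $\|a-b\|=1$.

Almost every point will cost exactly one comparison. A few *key points* will be located directly, at a bounded cost each. The others will be held in place by tension, as in tensegrity frameworks (Connelly, 2013).

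**Relays.** Given *base pairs* $(l_i,l_i')$ for $0\le i\le M$, put $z_0=l_0$. Add points $z_1,\dots,z_M$ and comparisons
$$\{z_i,l_i\}\prec\{z_{i-1},l'_{i-1}\}.$$
Let $s_i$ be the sum of the first $i$ base lengths. The triangle inequality gives $\|z_i-l_i\|\le s_i$, so the *output* $\{z_M,l_M'\}$ has length at most $s_{M+1}$. Ideally, $z_i$ lies on the ray from $l_i'$ through $l_i$, at distance $s_i$ beyond $l_i$, and these bounds are attained. The last point $z_M$ is a key point.

**The seed.** Apply the theorem of Kleindessner and von Luxburg to a dense sequence in the ball of radius $1/2$ that starts with $a,b$. For a small constant $t_*$, it gives a fixed finite system with a pair $G_0$ and the following property. Every solution with $a,b$ at their ideal positions lies in the ball of radius $0.6$ and has $|G_0|\le t_*$.

Let $t_0>0$ be the supremum of $|G_0|$ over these solutions. As ideal positions, take a limit of such solutions at which the supremum is attained. All seed points are key points. So are $d+1$ new *frame points*, with ideal positions $o=0$ and $\mathbf e_i/8$.

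Repeated squaring is a familiar way to force small lengths (see McDiarmid and Müller, 2013). The next lemma gains much more for a bounded excess. Put $E(t)=2^{-2^{\sqrt{\log_2(1/t)}}}$.

**Lemma 8 (One stage of contraction)** *Suppose a pair $G$ has ideal length $t\le t_*$ and length at most $t$ in every solution. Let $\sqrt{E(t)}\le\tau\le t$. The design can be extended, using seven new key points and two more comparisons than new points, so that a new pair $G'$ has the same property with some $t'\in[2\tau,3\tau]$.*

**Proof** Attach to $o$ four paths, called *arms*, each with $\lfloor t^{-1/2}\rfloor$ edges. Require every edge to be shorter than $G$. Their points $A_i^\pm$ and $B_i^\pm$ have ideal positions $\pm it\mathbf e_1$ and $\pm it\mathbf e_2$. The four ends are key points. Every solution satisfies
$$\sum_{\sigma,\sigma'\in\{\pm\}}\|A_i^\sigma-B_j^{\sigma'}\|+2\|A_i^+-A_i^-\|+2\|B_j^+-B_j^-\|\le4t\left(\sqrt{i^2+j^2}+i+j\right),\tag{4}$$
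and the ideal positions give equality.

To prove (4), take $o$ as origin. Put $\alpha=it$, $\beta=jt$, $\gamma=\sqrt{\alpha^2+\beta^2}$, $u=A_i^++A_i^-$ and $u'=B_j^++B_j^-$. We have $\|A_i^\pm\|\le\alpha$ and $\|B_j^\pm\|\le\beta$. Apply $x\le(x^2+y^2)/(2y)$ to each distance $x$, with $y$ its ideal value. The left side is at most
$$4(\gamma+\alpha+\beta)-\frac{\langle u,u'\rangle}{\gamma}-\frac{\|u\|^2}{2\alpha}-\frac{\|u'\|^2}{2\beta}\le4(\gamma+\alpha+\beta)-\frac{\|u+u'\|^2}{2\gamma}.$$

Lemma C provides a sum $V$ of terms $1$ and $4(\sqrt{i^2+j^2}+i+j)$ with $s:=Vt\in[\frac12+\tau^2,\frac12+2\tau^2]$. Build one relay. For each term $1$ use the base pair $(A_1^+,o)$, and for each other term use the eight pairs counted in (4). The output has length at most $s$, and ideal length $s$.

Finally add two key points, and require their four distances to $a$ and $b$ to be shorter than the output. Both then lie within $\sqrt{s^2-1/4}$ of the midpoint of $a$ and $b$. So the pair $G'$ they form has length at most $t'=\sqrt{4s^2-1}\in[2\tau,3\tau]$. Their ideal positions are $\pm t'\mathbf e_2/2$. ■

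**Lemma 9 (Relays fill a ball)** *Let $D\subset K$ be a $j$-dimensional ball of radius $r$, and let $0<\eta\le1/2$. Using $O(1)$ key points and $O(1)$ relays, nested to depth at most $j$, one can create ideal positions in $D$ that are $\eta r$-dense in $D$. All ideal base lengths are at least $\eta^{O(1)}r$, and in each relay they total at most $r$.*

**Proof** For $j=0$ use one key point. For $j\ge1$ we may assume that $\eta$ is small. Make the centre $o'$ a key point. In the affine hull of $D$, take a cube about $o'$ with half-side $h=\eta^{j+1}r$. Apply the induction hypothesis to the $(j-1)$-balls of radius $\sqrt j\,h$ that are concentric with its facets and contain them.

Select $O(\eta^{1-j})$ of the resulting points $l$ whose directions from $o'$ are $O(\eta)$-dense. Their distances from $o'$ are at least $h$ and total $O(\eta^2r)$. Form a relay by repeating the base pairs $(l,o')$ cyclically as long as their total length is at most $r$. Its point $z_i$ lies at distance $s_{i+1}$ from $o'$ in the direction of $l_i$. These points are $O(\eta r)$-dense in $D$. Replacing $\eta$ by a small constant multiple finishes the proof. ■

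**Proof of Theorem 3**

*1. Contraction.* Starting from $G_0$, apply Lemma 8 with $\tau=\max\{\sqrt{E(t_j)},\delta\}$ until the value $\tau=\delta$ has been used. This gives lengths $t_0,\dots,t_J$ with $t_J\in[2\delta,3\delta]$.

Before the last step, $L_j=\log_2(1/t_j)$ satisfies $L_{j+1}\ge2^{\sqrt{L_j}}/2-2$. For small $t_*$, one such step gives $L_{j+1}\ge(L_j+2)^2$, and two give $L_{j+2}\ge2^{L_j}$. Hence
$$J=O(\log^*(1/\delta)),\qquad \prod_{j\le J}t_j\ge\delta^{O(1)}.$$
Apply the lemma once more with $\tau=\delta^A$, where the constant $A$ is fixed in part 3. This gives a pair $G_{J+1}$ with length bound $T\in[2\delta^A,3\delta^A]$.

Next, use Lemma 9 to fill the ball of radius $3/4-\delta$ with a $\delta$-dense set. All relays, including that of the last stage, have ideal base lengths at least $\delta^{C_1}$, with $C_1$ independent of $A$. All ideal positions lie in the ball just filled.

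*2. A ruler.* Add a path $a=r_0,\dots,r_N=b$ with $N=\lfloor1/T\rfloor+2$ edges, each required to be shorter than $G_{J+1}$. Its ideal positions are equally spaced. In every solution, $\|r_i-a\|$ lies in $[iT-2T,iT]$, and so does its ideal value $i/N$.

For each key point $u$ and frame point $f\ne u$, let $\Delta\le7/8$ be their ideal distance. Require $\{u,f\}\prec\{a,r_i\}$ for some $i/N\in[\Delta+T,\Delta+2T]$. If $\Delta>3T$, also require $\{a,r_{i'}\}\prec\{u,f\}$ for some $i'/N\in[\Delta-2T,\Delta-T]$.

The design is now complete. It has $\delta^{-O(1)}$ points, of which $O(J)$ are key points. The number of comparisons exceeds the number of points by $O(J)$.

*3. Every solution is nearly ideal.* All distances from key points to frame points are within $4T$ of their ideal values. The frame is a fixed nondegenerate simplex. After an isometry, all key points are therefore within $O(T)$ of their ideal positions.

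By Lemma B(i), the points of the arms and the ruler have error $O(\sqrt T)$. Apply Lemma B(ii) to the relays in their order of nesting, which has depth at most $d$. Every point has error $O(T^{2^{-d-1}}\delta^{-2C_1})$. We fix $A$ so that this is at most $\delta$.

*4. There is a solution with margin $\delta^{O(1)}$.* By the curve selection lemma (Milnor, 1968, Lemma 3.1), a point in the closure of a set defined by strict polynomial inequalities is the endpoint of an analytic arc in that set. Apply this to the fixed seed. For small $\lambda_0$, it has a solution within $\lambda_0t_0/2$ of its ideal positions, with $a,b$ ideal, in which all comparisons hold with margin $\lambda_0^{O(1)}$. Put the frame and the ruler at their ideal positions.

Consider a stage whose input pair has length at least $(1-\lambda)t$. Scale its ideal arms by $1-2\lambda$. Put $z_i$ on its ray, at distance $(1-2\lambda-i\lambda/M)s_i$ beyond $l_i$, where $s_i$ is the ideal sum. The arm and relay comparisons then have margin at least $\lambda t^2$. The squared output is at least $(1-3\lambda)^2s^2\ge s^2-3\lambda$.

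Scale the two points of $G'$ by $1-\lambda'$, where $\lambda'=16\lambda/t'^2$. Their squared distances to $a$ and $b$ are at most $s^2-4\lambda$. We may thus continue with $\lambda'$ in the next stage. Over all stages, $\lambda$ grows by a factor $\delta^{-O(1)}$.

For Lemma 9, put the centres at their ideal positions and treat the relays in order of nesting. Place $z_i$ at distance $(1-i\lambda_0/M)s_i$ beyond $l_i$, now using the actual base pairs and their sums. Each of the at most $d$ levels multiplies displacements by $\delta^{-O(1)}$.

Take $\lambda_0$ to be a sufficiently high fixed power of $\delta$, so that all displacements are at most $T^3$. The comparisons of part 2 have ideal margin at least $T^2/2$, so they hold as well. We obtain a solution in $K$ with margin at least $\delta^{C_2}$, for a constant $C_2\ge1$.

*5. Transfer to $X$.* If $X$ is $\delta^C$-dense with $C$ large, we can represent the design points by distinct points of $X$ within $\delta^{C_2}/5$ of this solution. All comparisons of the design are then true in $X$.

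Fix a pair $G$ of ruler points with ideal length in $[9\delta,10\delta]$. Every unused $x\in X$ is within $4\delta$ of some representative $z$. Add the true comparison $\{x,z\}\prec G$. This leaves the excess unchanged. By part 3, the resulting set of comparisons has error at most $19\delta$. Replacing $\delta$ by $\delta/19$ completes the proof. ■

## 6. Discussion

For $d\ge2$, the number of comparisons needed to certify a sufficiently dense $n$-point set to precision $\delta$ is $n$ plus an excess that tends to infinity as $\delta\to0$ and is $O(\log^*(1/\delta))$. Our lower bound uses compactness and gives no rate, so we do not determine whether $\log^*$ is the true order.

Three further questions remain. (1) Both proofs use $d\ge2$, and the line is not covered. (2) The lower bound includes comparisons within triples, but the construction compares disjoint pairs. Can triples alone achieve excess $O(\log^*(1/\delta))$? (3) The exponent $C$ in Theorem 3 is large. At what precision do $(1+o(1))n$ comparisons stop being enough?

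## Appendix A. Additional lemmas

**Lemma A (Avoiding balls)** *Let $d\ge2$ and $p=3/2$. There is $c=c(d)\in(0,1/6]$ with the following property. Let $b_0,\dots,b_m\in\mathbb R^d$, $r_0,\dots,r_m\ge0$, $w>0$ and $0\le s\le\min\{r_0,\|b_0\|\}$. If*
$$\rho^p\ge w+(r_0-cs)^p+\sum_{i\ge1}r_i^p,$$
*then $\{z:\|z\|<\rho,\ \|z+b_i\|>r_i\text{ for all }i\}$ has volume at least $v_dw^{d/p}$.*

**Proof** Scale so that $\rho=1$, and measure volume in units of $v_d$. Put $r'=r_0-cs<1$ and $u=1-r'^p$. Since $u\ge u^{d/p}\ge w^{d/p}+\sum_{i\ge1}r_i^d$, it suffices to show that the condition for $i=0$ leaves volume at least $u$.

If $r'\ge r_0^{4/3}$, it leaves at least $1-r_0^d\ge1-r_0^2\ge u$.

Otherwise $cs>r_0(1-r_0^{1/3})$. As $s\le r_0$, this gives $r_0>(5/6)^3>1/2$, and then $1-r_0\le6cs$. Hence $u\le\frac32(1-r')\le11cs$. Also $r_0\le1+cs$ and $s\le6/5$.

Consider the points $z$ with $1-s/4<\|z\|<1$ that make an angle of at most $60^\circ$ with $b_0$. They satisfy $\|z+b_0\|\ge\|z\|+s/2>r_0$. Their volume is at least $\gamma_ds/4$, where $\gamma_d>0$ is the proportion of such directions. So $c=\gamma_d/44$ works. ■

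**Lemma B (Taut paths and relays are stable)**

*(i) Suppose a path $y_0,\dots,y_N$ has edges of length at most $t$, with $Nt\le2$ and $\|y_N-y_0\|\ge Nt-\varepsilon$. Then each $y_i$ is within $\sqrt\varepsilon$ of $y_0+\frac iN(y_N-y_0)$.*

*(ii) Suppose the ideal base lengths of a relay are at least $h$ and total at most $1$. If, in a solution, its base points and last point are within $\varepsilon\le h$ of their ideal positions, then all its points are within $O(\sqrt\varepsilon/h)$ of theirs.*

**Proof** (i) With $\lambda=i/N$, the squared distance in question equals
$$(1-\lambda)\|y_i-y_0\|^2+\lambda\|y_i-y_N\|^2-\lambda(1-\lambda)\|y_N-y_0\|^2.$$
This is at most $\lambda(1-\lambda)\big((Nt)^2-\|y_N-y_0\|^2\big)\le\varepsilon$.

(ii) There are at most $1/h$ base pairs. Fix $i$, and choose coordinates in which the ideal positions of $l_i$ and $l_i'$ are $0$ and $-h_iu$, with $\|u\|=1$. Let $s_i$ be the ideal partial sum. Summing the comparisons from the start and from the end of the relay gives
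$$\|z_i\|\le s_i+O(\varepsilon/h),\qquad\|z_i+h_iu\|\ge s_i+h_i-O(\varepsilon/h).$$
Squaring and subtracting yields $\langle z_i,u\rangle\ge s_i-O(\varepsilon/h^2)$. Hence $\|z_i-s_iu\|^2=O(\varepsilon/h^2)$. ■

The use of multiquadratic fields in the next lemma follows Iyer (2024), and a similar lattice appears in Cheng et al. (2010); see also Korsky (2026). We need a bound that is uniform in the degree of the field.

**Lemma C (Sums of square roots are very dense)** *For all sufficiently small $t>0$ and all $s\ge1/2$, there is a finite sum $V$ with $s\le Vt\le s+E(t)$, each of whose terms is $1$ or $4(\sqrt{i^2+j^2}+i+j)$ with integers $1\le i,j\le t^{-1/2}$.*

**Proof** Let $P$ be the product of the first $r$ primes congruent to $1$ modulo $4$, with $r$ maximal subject to $192P^7\le1/t$. The prime number theorem for progressions gives $r\ge\sqrt{\log_2(1/t)}$ for small $t$. Let $m$ range over the $D=2^r\le P$ divisors of $P$, and consider the lattice
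$$\Gamma=\Big\{\Big(2^D\sum_ma_m\sqrt m,\ (a_m)_{m>1}\Big):a_m\in\mathbb Z\Big\}\subset\mathbb R^D.$$
Its dual consists of the vectors $\big(2^{-D}b_1,(b_m-b_1\sqrt m)_{m>1}\big)$ with $b_m\in\mathbb Z$.

Suppose a nonzero dual vector has norm $\varepsilon<1$. Then $0<|b_1|<2^D$. The algebraic integer $\beta=\sum_m(P/m)b_m\sqrt m$ is nonzero, because square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). Each of its terms is within $P\varepsilon$ of $Pb_1$. Each of its $D-1$ other conjugates changes the sign of exactly half of the terms. Taking the field norm gives
$$1\le PD2^D(PD\varepsilon)^{D-1},$$
so $\varepsilon\ge1/(4P^4)$.

By Banaszczyk (1993), the covering radius of a lattice in $\mathbb R^D$ times the length of a shortest nonzero dual vector is at most $D/2$. The covering radius of $\Gamma$ is therefore at most $M=4P^5$. A lattice point within $M$ of $(2^Ds/(4t)+M,M,\dots,M)$ gives integers with
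$$0\le a_m\le8P^5\quad(m>1),\qquad0\le\sum_ma_m\sqrt m-\frac s{4t}\le8P^52^{-D}.$$
Put $V=4\sum_ma_m\sqrt m$. Then $0\le Vt-s\le2^{-D}\le E(t)$.

Each divisor $m>1$ is a sum $i_m^2+j_m^2$ of two positive squares, with $i_m,j_m\le\sqrt P\le t^{-1/2}$. Thus
$$V=4a'+\sum_{m>1}a_m\cdot4\left(\sqrt m+i_m+j_m\right)$$
for an integer $a'$. Finally, $a'\ge1/(8t)-3\sum_{m>1}a_m\sqrt m\ge1/(8t)-24P^7\ge0$, so $V$ has the required form. ■
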